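# A Weyl Law for the Effective Number of Parameters of Error Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At the optimal point of a teacher-student problem, the Hessian of a two-layer error function network is observed to have full rank, yet most of its eigenvalues are tiny. We determine how many exceed a given resolution, for Gaussian inputs of any fixed dimension $N_i\ge2$. The wide limit of the Hessian is the arcsine kernel. We show that this kernel commutes with a weighted Laplacian on hyperbolic space, which reduces its eigenproblem to ordinary differential equations. We obtain a uniform asymptotic formula for its eigenvalues and a Weyl law with an explicit constant $C_*$. For a teacher with $N_h$ hidden neurons, the number of Hessian eigenvalues above any fixed threshold is $(C_*+o(1))(\log N_h)^{(3N_i-1)/2}$. We also find the order of this count at every finer resolution.

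## 1 Introduction

A neural network usually has many more parameters than it has directions in which the loss changes appreciably. Counting these directions tells us how far the network can be compressed and how much of it gradient descent can fit in a given time.

Couto et al. (2025) count them by the rank of the Hessian at the optimal point of a teacher-student problem. For polynomial activations, this rank stays bounded as the network widens. For the error function they observe full rank, and they take this as a sign that no compression is possible. Their simulations also show eigenvalues piling up near zero, which suggests counting only those above a threshold.

We make two assumptions:

1. The model is that of Couto et al., with Gaussian inputs, a Gaussian teacher, no biases and the error function as activation.
2. The input dimension $N_i\ge 2$ is fixed, while the width $N_h$ and the threshold vary.

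We ask the following questions:

- Can the Hessian of a wide error function network be diagonalized, as that of the linear network can?
- How many effective parameters does the network have at a finite resolution?

The first question has a positive answer, because the identity $g''(t)=-tg'(t)$ satisfied by the activation produces a commuting differential operator. For the second, a wide network has asymptotically $C_*L^{(3N_i-1)/2}$ effective parameters at relative resolution $e^{-L}$. This exceeds the order $L^{N_i}$ that one would guess by replacing the activation with a polynomial of degree $L$.

**Related work.** Singh et al. (2021) studied the Hessian rank, and Maddox et al. (2020) used a thresholded count of Hessian eigenvalues as an effective dimension. Pennington and Worah (2018) computed a limiting Fisher spectrum when all layer sizes grow together. More recently, Kühn and Rosenow (2026) and Arjevani (2026) related small Hessian eigenvalues to broken symmetries.

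The arcsine formula appears in Saad and Solla (1995) and, as a kernel, in Williams (1998). On the sphere, such kernels are diagonalized by spherical harmonics (Yang and Salman, 2019), and Murray et al. (2022) give decay rates there for smooth activations. Li et al. (2023) obtain polynomial decay rates on general domains for a class that includes ReLU kernels.

Under a Gaussian measure, the squared exponential kernel has a classical explicit diagonalization (Zhu et al., 1998), and Karkada et al. (2026) give a Hermite approximation for rotation-invariant kernels. Approximation arguments give upper bounds on eigenvalues (Little and Reade, 1984; Belkin, 2018; Ballarin et al., 2026), and we use this idea in Appendix D.3. We know of no earlier diagonalization of the arcsine kernel under a Gaussian measure, nor of a determination of its decay exponent or constant.

Our method descends from Slepian and Pollak (1961), who used a differential operator commuting with the sinc kernel. Widom (1964) and Slepian (1965) extracted eigenvalue asymptotics from that operator, and Bertero and Grünbaum (1985) found an analogue for the finite Laplace transform. Our estimates for differential equations are elementary forms of the Liouville–Green method (Olver, 1974).

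**Paper structure.** Section 2 relates the Hessian to the arcsine kernel. Section 3 answers both questions at infinite width, and Section 4 treats finite widths. Section 5 lists what remains open. The proofs are in the appendices.

### 1.1 Teacher-Student Setup

Both networks have the form
$$f_\theta(x)=\sum_{j=1}^{N_h}W_{2j}\,g(w_j\cdot x),\qquad g(t)=\operatorname{erf}(t/\sqrt2),$$
where $w_j$ is the $j$-th row of $W_1$. The teacher weights $\theta^\star$ are independent, with $w_j\sim N(0,\sigma^2I)$ and $W_{2j}\sim N(0,1/N_h)$. Couto et al. take $\sigma^2=1/N_i$, and we allow any fixed $\sigma>0$. The input has the standard Gaussian law $\gamma$, and the loss is $\mathcal L(\theta)=\frac12\mathbb E_x(f_\theta-f_{\theta^\star})^2$.

**Notation.** We abbreviate
$$d=N_i,\qquad m=N_h,\qquad \kappa=\sigma^{-2},\qquad \alpha=\frac{3d-1}{2}.$$
We write $w_j=\sigma y_j$, so that $y_j\sim\gamma$. Norms and inner products of functions on $\mathbb R^d$ refer to $L^2(\gamma)$. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $d$ and $\sigma$.

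## 2 Hessian and Learning Equations

At the optimal point the Hessian is $H=J^*J$. The columns of $J:\mathbb R^{m(d+1)}\to L^2(\gamma)$ are the odd functions $g(w_j\cdot x)$ and $W_{2j}\,x_i\,g'(w_j\cdot x)$. Introduce the self-adjoint operator
$$Tf(y)=\mathbb E_x\big[g(\sigma\, y\cdot x)f(x)\big].$$
The nonzero eigenvalues of $H$ are those of $JJ^*$, and
$$\langle f,JJ^*f\rangle=\sum_{j=1}^m\Big(Tf(y_j)^2+\kappa W_{2j}^2\,|\nabla Tf(y_j)|^2\Big).\tag{1}$$
The gradient terms have bounded expected trace. By the law of large numbers, $JJ^*/m$ converges in norm, in probability, to $K=T^2$. The kernel of this operator is
$$K(x,x')=\frac2\pi\arcsin\frac{x\cdot x'}{\sqrt{(\kappa+|x|^2)(\kappa+|x'|^2)}}.$$

We define the number of effective parameters at resolution $\tau$ by
$$N_{\rm eff}(\tau)=\#\{i:\lambda_i(H)>\tau\}.$$
The rank is $N_{\rm eff}(0)$.

### 2.1 Learning Dynamics near the Optimal Point

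Following Couto et al., start the student at $\theta^\star+\delta\theta$ with $\delta\theta\sim N(0,\sigma_0^2I)$, and run gradient flow on the quadratic approximation of the loss. The average over $\delta\theta$ is $\langle\mathcal L(t)\rangle=\frac{\sigma_0^2}2\operatorname{Tr}He^{-2Ht}$. Hence
$$N_{\rm fit}(t):=\frac4{\sigma_0^2}\int_0^t\langle\mathcal L(t')\rangle\,dt'=\sum_i\big(1-e^{-2\lambda_i(H)t}\big).$$
The accumulated loss thus counts the directions that have been fitted by time $t$.

## 3 The Infinitely Wide Network

### 3.1 A Commuting Differential Operator

Let $\Theta=x\cdot\nabla$ and
$$\mathcal D=-\kappa\Delta-\Theta^2-d\,\Theta+(\kappa+|x|^2)\Theta .$$
Integration by parts gives
$$\langle f,\mathcal Df\rangle=\mathbb E_x\big[\kappa|\nabla f|^2+(x\cdot\nabla f)^2\big].\tag{2}$$
Apply $\mathcal D$ to $g(t)$, where $t=\sigma x\cdot y$, first in $x$ and then in $y$. In either variable $\Theta$ acts as $t\partial_t$, while $\kappa\Delta_xg=|y|^2g''$. Therefore
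$$(\mathcal D_x-\mathcal D_y)\,g(\sigma x\cdot y)=(|x|^2-|y|^2)\big(g''(t)+tg'(t)\big)=0.\tag{3}$$
Among odd activations, only the multiples of the error function satisfy this identity.

We use the radial variables $\rho$ and $v$ given by
$$|x|=\sqrt\kappa\,\sinh\rho,\qquad v=\tfrac12|x|^2 .$$
In these variables, (2) is the Dirichlet form of hyperbolic space with reference measure $\gamma$, and $\rho$ is the distance to the origin. Set
$$b_\ell=\frac\kappa2\Big(\ell+\frac{d-1}2\Big)\Big(\ell+\frac{d-3}2\Big),$$
$$V_\ell=\frac{b_\ell}v+v^2+\Big(\frac\kappa2-d-2\Big)v+\frac{d^2-2\kappa d}4+\frac1{4\cosh^2\rho}.\tag{4}$$

**Theorem 1.** *The operator $\mathcal D$ commutes with $T$ and $K$. The operator $K$ vanishes on even functions. The odd functions have an orthonormal basis of the form $f=R_{\ell,n}(|x|)\,Y(x/|x|)$, where $Y$ is a spherical harmonic of odd degree $\ell$, and*
$$\mathcal Df=E_{\ell,n}f,\qquad Kf=\lambda_{\ell,n}f,\qquad\lambda_{\ell,n}>0.$$
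*Here $E_{\ell,0}<E_{\ell,1}<\cdots$ are the eigenvalues of $-\partial_\rho^2+V_\ell$ on $(0,\infty)$.*

The proof is in Appendix A.

### 3.2 Eigenvalues of the Limiting Hessian

Commutation identifies the eigenfunctions, but it does not give the size of $\lambda_{\ell,n}$. That size is governed by the elliptic integral
$$\Phi(E,b)=\int_0^\infty\left[1-\sqrt{\Big(1-\frac E{v^2}-\frac b{v^3}\Big)_+}\,\right]dv .$$
For $E,b\ge0$, this function is continuous and strictly increasing in each variable. It satisfies
$$\Phi(t^2E,t^3b)=t\,\Phi(E,b),\qquad \Phi(1,0)=\frac\pi2,\qquad\Phi(3,2)=3.\tag{5}$$
For the two values, the square root has the antiderivatives $\sqrt{v^2-1}-\operatorname{arcsec}v$ and $(v-2)^{3/2}v^{-1/2}$, respectively.

**Theorem 2.** *Uniformly in odd $\ell\ge1$ and $n\ge0$, with $E=E_{\ell,n}$,*
$$\log\frac1{\lambda_{\ell,n}}=\Phi(E,b_\ell)+O\big(\log(2+E)\big).$$
*Moreover, $\frac\pi2\sqrt E\le\Phi(E,b_\ell)\le\sqrt{3E}+O(1)$.*

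The proof, in Appendix B, continues each eigenfunction to imaginary radius. It has a logarithmic singularity at radius $i\sqrt\kappa$, and the strength of that singularity gives an exact formula for the eigenvalue.

### 3.3 Number of Effective Parameters

**Theorem 3.** *As $L\to\infty$,*
$$\#\{i:\lambda_i(K)>e^{-L}\}=(C_*+o(1))\,L^{(3d-1)/2},$$
*where*
$$C_*=\frac{(2\sigma^2)^{(d-1)/2}}{2\pi\,(d-2)!}\int_{(0,\infty)^3}\mathbf 1\big\{\Phi(p^2+v^2+\xi^2,\,v\xi^2)\le1\big\}\,v^{\frac{d-3}2}\,\xi^{d-2}\,dp\,dv\,d\xi .\tag{6}$$
*Equivalently, the $n$-th largest eigenvalue of $K$ is $\exp\big(-(1+o(1))(n/C_*)^{2/(3d-1)}\big)$.*

The proof is in Appendix C. By (5), the region in (6) lies between the octants of the balls of radii $1/\sqrt3$ and $2/\pi$. Thus $0<C_*<\infty$. For $d=2$ and $\sigma^2=1/2$, this comparison gives $0.050<C_*<0.065$.

The exponent has a geometric reading. At resolution $e^{-L}$, the network resolves hyperbolic distances of order $1/L$, and the Gaussian weight confines the eigenfunctions to $|x|\lesssim\sqrt L$. This ball has hyperbolic volume of order $L^{(d-1)/2}$, so it contains about $L^d\cdot L^{(d-1)/2}$ resolved cells.

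Theorem 3 also says how far a teacher can be compressed. At every width, the random function $f_{\theta^\star}$ has mean zero and covariance exactly $K$. The best fixed $n$-dimensional space of functions therefore leaves the mean square error $\sum_{i>n}\lambda_i(K)$, which gives the following.

**Corollary.** *At every width, the least dimension of a linear space $\mathcal V$ with $\mathbb E\operatorname{dist}(f_{\theta^\star},\mathcal V)^2\le\varepsilon$ is $(C_*+o(1))(\log\frac1\varepsilon)^{(3d-1)/2}$ as $\varepsilon\to0$.*

## 4 Networks of Finite Width

### 4.1 Number of Effective Parameters

The Weyl law holds for the full random Hessian, with both layers included.

**Theorem 4.** *Let $m\to\infty$, and let $\tau=\tau_m$ satisfy $\inf_m\tau_m>0$ and $\tau_m=o(m)$. Then, in probability,*
$$\frac{N_{\rm eff}(\tau)}{(\log(m/\tau))^{(3d-1)/2}}\to C_*,\qquad \frac{N_{\rm fit}(1/\tau)}{(\log(m/\tau))^{(3d-1)/2}}\to C_* .$$

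In any fixed time, the student therefore fits $(C_*+o(1))(\log N_h)^{(3N_i-1)/2}$ of its $N_h(N_i+1)$ directions.

### 4.2 Finer Resolutions

The count cannot exceed $m(d+1)$, so the Weyl law must eventually fail as $\tau$ decreases. The next result gives the order of the count throughout.

**Theorem 5.** *For every $\varepsilon>0$ there is $C_\varepsilon$, depending also on $d$ and $\sigma$, with the following property. For each $m,L\ge C_\varepsilon$, with probability at least $1-\varepsilon$, the number $N_{\rm eff}(me^{-L})$ is within a factor $C_\varepsilon$ of*
$$\min\Big\{L^{(3d-1)/2},\ \ L^d\Big(1+\log_+\frac m{L^d}\Big)^{(d-1)/2},\ \ m\Big\}.$$

The first term applies up to $L\asymp\log m$, and the second up to $L\asymp m^{1/d}$. In particular, a fixed fraction of the parameters becomes visible only at resolution $\exp(-\Theta(N_h^{1/N_i}))$. Theorems 4 and 5 are proved in Appendix D.

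## 5 Conclusion and Future Work

The wide limit of the error function Hessian is diagonalized by a second-order differential operator. Its eigenvalues obey a Weyl law with exponent $(3N_i-1)/2$ and an explicit constant. The same law gives the number of effective parameters of a wide teacher, the accumulated loss near the optimal point, and the size of the best linear compression.

Three questions remain open here. Our estimates are not uniform in $N_i$, so they do not cover the limit $N_i=N_h\to\infty$ explored numerically by Couto et al. Theorem 5 gives no sharp constant outside the range of Theorem 4. Finally, identity (3) is special to the error function, and we do not know the corresponding law for other sigmoids or for networks with biases.

## A Diagonalizing the Limiting Hessian

The matrix $\kappa I+xx^T$ in (2) is the inverse of the hyperbolic metric $d\rho^2+\sinh^2\!\rho\;ds^2_{S^{d-1}}$. A weighted Laplacian on a complete manifold is essentially self-adjoint on $C_c^\infty$ (Grigor'yan, 2009, Chapter 11). So the closure of $\mathcal D$ is self-adjoint, and its domain consists of all $f\in L^2(\gamma)$ with $\mathcal Df\in L^2(\gamma)$.

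For $f\in C_c^\infty$, identity (3) and integration by parts give $\mathcal DTf=T\mathcal Df$. By closure, this holds on the whole domain.

Both operators commute with orthogonal transformations. On functions $R\,Y$ with $Y$ of degree $\ell$, they therefore act only on the factor $R$. Put
$$\omega=\ell(\ell+d-2),\qquad \mu(\rho)=\sinh^{d-1}\!\rho\,\cosh\rho\;e^{-v}.$$
The radial part of $\gamma$ is a multiple of $\mu\,d\rho$, and $\mathcal Df=Ef$ becomes
$$-\frac1\mu(\mu R')'+\frac\omega{\sinh^2\rho}R=ER.\tag{7}$$
For $u=\sqrt\mu\,R$, this reads $-u''+(\omega/\sinh^2\rho+\beta'+\beta^2)u=Eu$, where
$$\beta=(\log\sqrt\mu)'=\tfrac{d-1}2\coth\rho+\tfrac12\tanh\rho-\tfrac\kappa2\sinh\rho\cosh\rho .$$
Expanding gives the potential (4).

For $\ell\ge1$ we have $V_\ell\ge\frac34\rho^{-2}-C$ near zero, and $V_\ell\to\infty$ at infinity. Hence $-\partial_\rho^2+V_\ell$ is essentially self-adjoint on $C_c^\infty(0,\infty)$ (Reed and Simon, Theorems X.7, X.8 and X.10), and its spectrum is discrete and simple. By commutation and simplicity, each eigenfunction satisfies $Tf=sf$ for some $s$, and so $\lambda=s^2$.

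Since $g$ is odd, $T$ vanishes on even functions. Suppose that $f$ is odd and $Tf=0$. Every odd Taylor coefficient of $g$ is nonzero, so differentiation at $y=0$ gives $\mathbb E_x[(y\cdot x)^jf(x)]=0$ for all $y$ and all odd $j$. Then $f$ is orthogonal to every polynomial, and $f=0$. Thus $s\neq0$ for odd $\ell$, which proves Theorem 1. ∎

## B The Eigenvalue Formula

Fix an eigenfunction $f=RY$ of odd degree $\ell$. Write $Tf=sf$, $E=k^2$, $b=b_\ell$ and $a=\kappa/2$, so that $v=a\sinh^2\rho$.

### B.1 A model potential

Let $v_0=(b/2)^{1/3}$. Since
$$b/v+v^2-3v_0^2=(v-v_0)^2(v+2v_0)/v\ge(v-v_0)^2,$$
equation (4) gives $E\ge\inf V_\ell\ge3v_0^2-C(1+v_0)$. So only finitely many pairs $(\ell,n)$ have $E$ below any given bound, and we may assume that $k$ is large. Then $b=O(k^3)$, $\ell=O(k^{3/2})$ and
$$E_1:=\max(E,3v_0^2)=E+O(k).$$
Monotonicity and (5) give
$$\tfrac\pi2k\le\Phi(E,b)\le\Phi(E_1,b)\le\min\Big\{\sqrt{3E_1},\ \sqrt{E_1/E}\;\Phi(E,b)\Big\}.$$
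This proves the last claim of Theorem 2. It also shows that $\Phi(E_1,b)=\Phi(E,b)+O(1)$.

Since $E_1\ge3v_0^2$, we can factor
$$Q_0(v):=\frac bv+v^2-E_1=\frac{(v-v_-)(v-v_+)(v+v_*)}{v},$$
with $0<v_-\le v_+$ and $v_*=v_-+v_+$. Here $v_+\asymp v_*\asymp k$ and $v_-\ge b/E_1\ge ck^{-2}$.

In the upper half-plane define, with principal square roots,
$$G(v)=\frac{\sqrt{v-v_-}\,\sqrt{v-v_+}\,\sqrt{v+v_*}}{v\,\sqrt{v+a}}.$$
For $v>0$ we have $2\sqrt{|Q_0|}\,d\rho=|G|\,dv$. We use the cutoffs $\delta=k^{-10}$ and $Z=k^{10}$. Below, $\approx$ means equality up to an additive $O(\log k)$.

### B.2 An exact formula for the eigenvalue

Since $f=Tf/s$, the function $f$ is bounded, and $R$ has a limit $R(\infty)$ by dominated convergence. Choose a unit vector $e$ with $Y(e)\ne0$. Viewing $R$ as a function of $r=|x|$, we have
$$s\,R(r)\,Y(e)=\mathbb E_x[g(\sigma r\,e\cdot x)f(x)].\tag{8}$$
Because $|g'(t)|\le e^{(\operatorname{Im}t)^2/2}$, the right side is holomorphic for $|\operatorname{Im}r|<\sqrt\kappa$.

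The same bound shows that $f$ is analytic at the origin. Hence $R=\sinh^\ell\!\rho\;\psi(v)$ for a power series $\psi=\sum_j c_jv^j$. With $n_j=\ell+2j$ and $c_{-1}=0$, the equation $\mathcal Df=Ef$ gives
$$\kappa(j+1)(2j+2\ell+d)\,c_{j+1}=-\big(n_j^2+(d-\kappa)n_j+E\big)c_j+2n_{j-1}c_{j-1}.$$
So $c_0\neq0$, and we rescale $f$ to make $c_0=1$. By induction $|c_j|\le(Ck^2)^j$, and therefore
$$\psi(v)=1+o(1),\qquad v\psi'(v)=o(1)\qquad\text{for }|v|\le\delta.\tag{9}$$

Now put $r=i\sqrt\kappa\sin\varphi$ with $0<\varphi<\pi/2$, so that $v=-a\sin^2\varphi$. Write $R=i^\ell S(\varphi)$. Equation (7) becomes
$$(\nu S')'=q^2\nu S,\qquad \nu=\sin^{d-1}\!\varphi\,\cos\varphi\;e^{a\sin^2\varphi},\qquad q=\sqrt{E+\omega/\sin^2\varphi}.\tag{10}$$
Both $S$ and $S'$ are positive near zero. By (10) they stay positive, and $\nu S'$ increases. Let $F$ be its limit at $\pi/2$.

Let $\bar f(z)=\mathbb E[f(x)\mid e\cdot x=z]$. This function is bounded and tends to $\pm R(\infty)Y(e)$ as $z\to\pm\infty$. Applying $r\partial_r$ to (8) gives
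$$s\,i^\ell\tan\varphi\;S'(\varphi)\,Y(e)=\frac{i\sin\varphi}\pi\int_{\mathbb R}z\,e^{-z^2\cos^2\varphi/2}\,\bar f(z)\,dz .$$
Multiply by $\cos^2\varphi$ and let $\varphi\to\pi/2$. The right side tends to $\frac{2i}\pi R(\infty)Y(e)$. Thus $F$ is finite, and
$$|s|=\frac{2e^{a}}\pi\,\frac{|R(\infty)|}F.\tag{11}$$

### B.3 Growth along the imaginary radius

Define $\varphi_0$ by $a\sin^2\varphi_0=\delta$, and let $\varphi_1=\pi/2-\delta$. The function $M=\nu(S'+qS)$ satisfies $M'=qM+(q\nu)'S$, so
$$|(\log M)'-q|\le|(\log q\nu)'|.$$
On $[\varphi_0,\varphi_1]$, each factor of $q\nu$ is monotone and lies between $k^{-C}$ and $k^C$. The right side therefore integrates to $O(\log k)$. By (9), $\log M(\varphi_0)\approx\frac\ell2\log(\delta/a)$.

At the other end, $F=\nu S'(\varphi_1)+\int_{\varphi_1}^{\pi/2}q^2\nu S$. From $0<S'\le F/\nu$ we obtain
$$S(\varphi_1)\le S(\varphi)\le S(\varphi_1)+CF\log\frac\delta{\pi/2-\varphi}\qquad(\varphi\ge\varphi_1).$$
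The integral thus lies between $c\delta^2S(\varphi_1)$ and $Ck^3\delta^2(S(\varphi_1)+F)$. Since $k^3\delta^2=o(1)$, it follows that $\log F\approx\log M(\varphi_1)$.

Finally, $q^2+Q_0(v)=O(k+\sin^{-2}\varphi)$ and $q\ge\max(k,1/\sin\varphi)$. Hence $q-\sqrt{|Q_0|}=O(1/\sin\varphi)$, which integrates to $O(\log k)$. Also $2\sqrt{|Q_0|}\,d\varphi=|G|\,|dv|$, and the interval $[\varphi_1,\pi/2]$ contributes $o(1)$ to the integral of this form. We conclude that
$$2\log F\approx\ell\log\frac\delta a+\int_{-a}^{-\delta}|G|\,dv.\tag{12}$$

### B.4 Growth along the real radius

Let $\rho_0$ and $\rho_1$ correspond to $v=\delta$ and $v=Z$. Primes now denote derivatives in $\rho$.

**The endpoints.** By (9), $u(\rho_0)>0$ and $0<u'/u\le k^C$ at $\rho_0$.

Since $R$ is bounded, (7) shows that $\mu R'$ has a limit at infinity. This limit is zero, as otherwise $R$ would be unbounded. Thus
$$\mu R'(\rho)=\int_\rho^\infty\mu\,\big(E-\omega/\sinh^2\big)R .$$
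For $\rho\ge\rho_1$ we have $(\log\mu)'\le-v$, so $|R'|\le Ck^2v^{-1}\sup_{[\rho_1,\infty)}|R|$. Since $\int_{\rho_1}^\infty d\rho/v\le1/(2Z)$, we get $R(\rho_1)=(1+o(1))R(\infty)$ and $|u'/u|\le k^C$ at $\rho_1$.

**The error term.** We have $u''=Qu$ with $Q=V_\ell-E$. For a suitable constant $C_1$, $|Q-Q_0|<C_1(k+v)$. Put
$$p=\sqrt{|Q_0|+k+v},\qquad \mathcal R=\frac{|p'|+k+v}p .$$
We claim that $\int_{\rho_0}^{\rho_1}\mathcal R\,d\rho=O(\log k)$.

The function $p$ has boundedly many intervals of monotonicity and lies in $[1,k^C]$, which handles $|p'|/p$. For the other term, let $\Delta_\pm=\min(1,|\log(v/v_\pm)|)$. The factorization of $Q_0$ gives $|Q_0|\ge c(k+v)^2\Delta_-\Delta_+$, so
$$\frac{k+v}p\le C\sum_\pm\big(\Delta_\pm^2+Z^{-1}\big)^{-1/2}.$$
Integrating against $d\rho\le dv/(2v)$ over $[\delta,Z]$ proves the claim.

**The three intervals.** The function $Q_0-C_1(k+v)$ is convex in $v$, negative on $[v_-,v_+]$, and positive at $\delta$ and $Z$. Its sign divides $[\rho_0,\rho_1]$ into three intervals. On the two outer ones, $Q>0$ and $Q-p^2=O(k+v)$.

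- On the left interval, $u$ and $u'$ stay positive. The function $M=pu+u'$ satisfies $M'=pM+(p'+Q-p^2)u$. Hence $(\log M)'=p+O(\mathcal R)$.
- On the right interval and beyond it, $u^2$ is convex and integrable, so $uu'\le0$. The same computation for $M=p|u|+|u'|$ gives $(\log M)'=-p+O(\mathcal R)$.
- On the middle interval, $p^2+Q=O(k+v)$. For $M^2=p^2u^2+u'^2$ we have $(M^2)'=2pp'u^2+2(p^2+Q)uu'$. Hence $(\log M)'=O(\mathcal R)$.

These versions of $M$ agree within a factor $\sqrt2$, and $\log M\approx\log|u|$ at $\rho_0$ and $\rho_1$. On the outer intervals $p=\sqrt{Q_0}+O(\mathcal R)$, and on the middle one $\sqrt{(Q_0)_+}=O(\mathcal R)$. We integrate, and use $\log\mu(\rho_0)\approx0$ and $\log\mu(\rho_1)\approx-Z$, to obtain
$$2\log|R(\infty)|\approx\ell\log\frac\delta a+\int_\delta^{v_-}|G|\,dv-\int_{v_+}^Z|G|\,dv+Z.\tag{13}$$

### B.5 Combining the integrals

The boundary value of $G$ is $|G|$ on $(-\infty,-v_*)$, $(-a,0)$ and $(v_+,\infty)$. It is $-|G|$ on $(0,v_-)$ and purely imaginary on the two remaining intervals. The singularity at $-a$ is integrable.

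Apply Cauchy's theorem on the half-annulus $\delta<|v|<Z$, $\operatorname{Im}v>0$. On the outer arc, $G=1-a/(2v)+O(k^2/Z^2)$. On the inner arc, $vG=-\sqrt{b/a}\,(1+O(k^2\delta))$. Taking real parts gives
$$\int_{-Z}^{-v_*}|G|+\int_{-a}^{-\delta}|G|-\int_\delta^{v_-}|G|+\int_{v_+}^Z|G|=2Z+o(1).$$
Together with (11), (12) and (13), this yields
$$\log\frac1{s^2}\approx Z-\int_{v_*}^Z\sqrt{1-\frac{E_1}{v^2}-\frac b{v^3}}\;\Big(1-\frac av\Big)^{-1/2}dv .$$
Removing the last factor changes the integral by $O(\log k)$. What remains is the integral defining $\Phi(E_1,b)$, cut off at $Z$, and its tail is $O(k^2/Z)$. Hence $\log(1/\lambda)\approx\Phi(E_1,b)\approx\Phi(E,b)$, which proves Theorem 2. ∎

## C Counting the Eigenvalues

Let $\mathcal N_\ell(L)=\#\{n:\Phi(E_{\ell,n},b_\ell)\le L\}$. We use Dirichlet–Neumann bracketing (Reed and Simon, Section XIII.15): after cutting the half-line into intervals, the eigenvalue count lies between the sums of the Dirichlet counts and of the Neumann counts on the pieces.

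**A uniform bound.** Every counted eigenvalue satisfies $E\le L^2$. We have $V_\ell\ge b_\ell/v+v^2/2-C$. For large $L$, the set $\{V_\ell\le L^2\}$ is therefore contained in the interval $b_\ell/(2L^2)\le v\le2L$. Its length in $\rho$ is at most $\frac12\log(4L^3/b_\ell)$. So $\mathcal N_\ell(L)=0$ when $b_\ell>4L^3$, and otherwise
$$\mathcal N_\ell(L)\le1+CL\log(4L^3/b_\ell).\tag{14}$$

**The limit in one degree.** Suppose that $b_\ell/L^3\to\zeta^2>0$. Let $t$ be the coordinate $\rho$, shifted to vanish where $v=L$. Then $v/L\to e^{2t}$ and $V_\ell/L^2\to\zeta^2e^{-2t}+e^{4t}$ locally uniformly, and the interval above stays bounded in $t$.

On a piece of length $h$ with constant potential $V$, both the Dirichlet and the Neumann count below $E$ equal $\frac h\pi\sqrt{(E-V)_+}+O(1)$. We bracket on a fixed partition, let $L\to\infty$, and then refine the partition. Since $\Phi$ is continuous and strictly increasing in $E$, the result is
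$$\frac{\mathcal N_\ell(L)}L\to A(\zeta):=\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty\mathbf 1\big\{\Phi(p^2+v^2+\zeta^2/v,\ \zeta^2)\le1\big\}\,dp\,\frac{dv}v .$$

**Summing over degrees.** The harmonics of degree $\ell$ have dimension $h_\ell\sim2\ell^{d-2}/(d-2)!$. As $\ell$ runs over the odd integers, the points $\zeta=\sqrt{\kappa/2}\,\ell L^{-3/2}$ have spacing $2\sqrt{\kappa/2}\,L^{-3/2}$. The bound (14) permits dominated convergence, and gives
$$L^{-\alpha}\sum_{\ell\text{ odd}}h_\ell\,\mathcal N_\ell(L)\to\frac{(2/\kappa)^{(d-1)/2}}{(d-2)!}\int_0^\infty\zeta^{d-2}A(\zeta)\,d\zeta .$$
The substitution $\zeta=\sqrt v\,\xi$ turns the right side into $C_*$.

By Theorem 2, the number of eigenvalues of $K$ above $e^{-L}$ lies between the values of $\sum_\ell h_\ell\mathcal N_\ell$ at $L-C\log L$ and at $L+C\log L$. This proves Theorem 3. ∎

## D The Finite Width Case

### D.1 Two counting tools

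For upper bounds, let $\Pi$ be an orthogonal projection of rank $n$ in $L^2(\gamma)$. Ky Fan's maximum principle gives
$$\sum_{i>n}\lambda_i(H)\le X_\Pi:=\operatorname{Tr}\big((I-\Pi)JJ^*\big).\tag{15}$$
In particular, $X_\Pi\le\tau$ implies $N_{\rm eff}(\tau)\le n$.

For lower bounds we use the following lemma.

**Lemma.** *Let $h_1,\dots,h_n$ be orthonormal functions in the span of the eigenfunctions of $K$ with eigenvalue at least $\lambda_*>0$. Suppose that a set $\Omega\subset\mathbb R^d$ satisfies $\sum_ih_i^2\le B$ on $\Omega$, and $\|\mathbf 1_\Omega h\|^2\ge\frac12\|h\|^2$ for all $h\in\operatorname{span}(h_i)$. Then*
$$\mathbb E\big(n-N_{\rm eff}(m\lambda_*/5)\big)_+\le16\,nB/m .$$

*Proof.* Put $z_j=\mathbf 1_\Omega(y_j)(h_i(y_j))_{i\le n}$ and $\Gamma=\frac1m\sum_jz_jz_j^T$. Then $\mathbb E\Gamma\succeq\frac12I$, and
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le\mathbb E|z_1|^4/m\le nB/m.$$
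The matrix $\Gamma-\mathbb E\Gamma$ has at most $16\|\Gamma-\mathbb E\Gamma\|_F^2$ eigenvalues below $-\frac14$. On a subspace of $\operatorname{span}(h_i)$ of at most that codimension, we thus have $\sum_jh(y_j)^2\ge\frac m4\|h\|^2$. For $f=T^{-1}h$, equation (1) then gives $\langle f,JJ^*f\rangle\ge\frac m4\lambda_*\|f\|^2$. The min-max principle completes the proof. ∎

### D.2 The sharp count

Put $L=\log(m/\tau)$ and fix $0<\eta<1$.

**Upper bound.** Let $\Pi$ project onto the eigenfunctions of $K$ with $\lambda>e^{-(1+\eta)L}$. For a normalized odd eigenfunction, (1) and (2) give $\mathbb E\langle f,JJ^*f\rangle\le\lambda(m+E)$. Even functions contribute nothing. Theorem 2 gives $E\le C(1+\log^2\lambda)$. Summing with Theorem 3 over unit intervals of $\log(1/\lambda)$, we get
$$\mathbb E X_\Pi/\tau\le CL^{\alpha+2}e^{-\eta L}\to0 .$$
By (15), with probability tending to one, both $N_{\rm eff}(\tau)$ and $N_{\rm fit}(1/\tau)$ are at most
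$$\operatorname{rank}\Pi+2=(C_*+o(1))(1+\eta)^\alpha L^\alpha .$$
This bound needs only $L\to\infty$, and it is uniform in $m$.

**Lower bound.** Apply the Lemma to all eigenfunctions with $\lambda>\lambda_*=e^{-(1-\eta)L}$, with $\Omega=\mathbb R^d$. Bessel's inequality gives
$$\sum_i\lambda_ih_i(y)^2=\sum_i Th_i(y)^2\le\mathbb E_x\,g(\sigma y\cdot x)^2\le1,$$
so we may take $B=1/\lambda_*$. Then $B/m=e^{-\eta L}/\tau\to0$.

With probability tending to one, $H$ therefore has at least $(C_*-o(1))(1-\eta)^\alpha L^\alpha$ eigenvalues above $\tau e^{\eta L}/5$. Each contributes $1$ to $N_{\rm eff}(\tau)$ and $1-o(1)$ to $N_{\rm fit}(1/\tau)$. Letting $\eta\to0$ proves Theorem 4. ∎

### D.3 The upper bound at finer resolutions

The bound $m(d+1)$ is trivial, and the bound $CL^\alpha$ was proved in D.2. It remains to prove the middle bound of Theorem 5. Put $\Lambda=1+\log_+(m/L^d)$.

We have $\mathbb P(|y_j|^2>4\Lambda)\le2^{d/2}e^{-\Lambda}$. The expected number of neurons outside this ball is thus at most $CL^d$. We approximate the columns of all other neurons.

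For $w_0\in\mathbb R^d$, let $A_0=(I+w_0w_0^T)^{1/2}$ and consider $w=w_0+A_0\zeta$, where $\zeta\in\mathbb C^d$ and $|\zeta|\le\frac14$. Then $w\cdot x=t+z$, with $t=w_0\cdot x$ and $|z|^2\le(|x|^2+t^2)/16$. For $0\le s\le1$,
$$-\operatorname{Re}(t+sz)^2\le|z|^2-t^2/2\le|x|^2/16-t^2/4 .$$
Integrating $g'$ from $t$ to $t+z$ gives $|g(w\cdot x)|\le C(1+|x|)e^{|x|^2/32}$. So $\zeta\mapsto g(w\cdot x)$ is a holomorphic map into $L^2(\gamma)$, bounded uniformly in $w_0$.

By Cauchy's estimates, its Taylor polynomial of degree $\lceil2L\rceil$ approximates it, together with its first derivatives, within $Ce^{-L}$ on $|\zeta|\le\frac1{16}$. Since $\|A_0^{-1}\|\le1$, the same holds for the derivatives in $w$. The Taylor coefficients span a space of dimension $O(L^d)$.

The real ellipsoid $w_0+A_0\{|\zeta|\le\frac1{16}\}$ has radial semi-axis $\frac1{16}\sqrt{1+|w_0|^2}$, and its other semi-axes equal $\frac1{16}$. The shell $2^j\le|w|\le2^{j+1}$ is therefore covered by $O(2^{j(d-1)})$ such ellipsoids. As $d\ge2$, the ball $|w|\le2\sigma\sqrt\Lambda$ is covered by $O(\Lambda^{(d-1)/2})$ of them.

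Let $\Pi$ project onto the span of all these Taylor coefficients and of the columns of the outside neurons. Then
$$\mathbb E\operatorname{rank}\Pi\le CL^d\Lambda^{(d-1)/2},\qquad\mathbb EX_\Pi\le Cme^{-2L}.$$
Markov's inequality and (15) give the required bound.

### D.4 The lower bound at finer resolutions

Put $k=L/4$, and let $P$ project onto the odd eigenfunctions $f_i$ with $E\le k^2$. For large $L$, Theorem 2 shows that they all have $\lambda\ge\lambda_*:=e^{-L/2}$.

**A pointwise bound.** The density of $\gamma$ with respect to hyperbolic volume is a constant multiple of $\cosh\rho\,e^{-v}$. Multiplication by its square root transforms $\mathcal D$ into $-\Delta_{\mathbb H}+U$, where
$$U=V_\ell-b_\ell/v-(d-1)^2/4\ge-C.$$
By the Feynman–Kac formula, the heat kernel of this operator is at most $e^{Ct}$ times the hyperbolic heat kernel. The latter is at most $Ct^{-d/2}$ for $t\le1$ (Davies and Mandouvalos, 1988). Taking $t=k^{-2}$ on the diagonal gives
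$$\sum_if_i(y)^2\le Ck^de^{|y|^2/2}.\tag{16}$$

**A localized subspace.** Fix a small $\eta=\eta(d,\sigma)>0$. Suppose first that $m\ge AL^d$, where $A$ is a large constant depending on $\varepsilon$. Put
$$\Lambda=\min\big\{\eta k,\ \tfrac12\log(m/L^d)\big\}\ge1,\qquad\Omega=\{v\le\Lambda\}.$$
The interval $\Lambda/4\le v\le\Lambda$ has length $\asymp1$ in $\rho$. Consider the functions $\mu^{-1/2}uY$, where $u$ is one of the first $\lfloor\eta k\rfloor$ Dirichlet sine modes of this interval and $Y$ has odd degree $\ell\le\eta k\sqrt\Lambda$. Their span $\mathcal U$ has dimension $n\ge cL^d\Lambda^{(d-1)/2}$.

By (4), $V_\ell\le C\eta^2k^2$ on the interval. The form (2) is thus at most $C\eta^2k^2\|f\|^2$ on $\mathcal U$. We choose $\eta$ so that $C\eta^2\le\frac1{16}$. Then $\|f-Pf\|\le\frac14\|f\|$ for $f\in\mathcal U$. Since $f$ is supported in $\Omega$,
$$\|\mathbf 1_\Omega Pf\|\ge\tfrac34\|f\|\ge\tfrac34\|Pf\| .$$

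The Lemma now applies to an orthonormal basis of the $n$-dimensional space $P\mathcal U$. By (16) we may take $B=Ck^de^\Lambda\le CmA^{-1/2}$. For $A$ large enough, Markov's inequality gives $N_{\rm eff}(me^{-L})\ge n/2$ with probability at least $1-\varepsilon/2$. This is the required bound, because $\Lambda\asymp\min\{L,\,1+\log_+(m/L^d)\}$.

If $m<AL^d$, we apply the same conclusion with $L'=(m/A)^{1/d}<L$, which is large when $m$ is. It gives $N_{\rm eff}(me^{-L})\ge N_{\rm eff}(me^{-L'})\ge cm/A$. This completes the proof of Theorem 5. ∎
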